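# Value-at-Risk in Portfolio Optimization: A Polynomial-Time Approximation Scheme for Long-Only Portfolios under Heavy-Tailed Convex Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the Value-at-Risk (V@R) of a portfolio is a nonconvex problem. We give a randomized approximation scheme for long-only portfolios of $n$ assets with a bounded number of linear side constraints. For every fixed $\epsilon>0$ it runs in polynomial time, and it either returns a portfolio or declines the data. Whatever the data, it is unlikely to return a portfolio whose historical V@R at level $\alpha$ exceeds the global minimum at level $\alpha-\epsilon$ by more than a prescribed tolerance.

The algorithm is unlikely to decline a polynomially large independent sample from a density $p$ for which $p^{-1/(n+1)}$ is convex, or from any density within bounded $\chi^2$-divergence of such a $p$. This covers dependent, skewed and multimodal returns, with tails as heavy as Cauchy. For convex laws with tail parameter $\nu>1$, known mean and $\alpha<(1-1/\nu)^\nu$, it gives a $(1+\epsilon)$-approximation of the true mean-V@R efficient frontier, up to the tolerance. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the running time cannot be polynomial in $1/\epsilon$ or in the number of side constraints. The statement about samples uses the recent proof of the Kannan–Lovász–Simonovits conjecture.

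## 1 Introduction

Gaivoronski & Pflug (2005) argued that an investor who cares about V@R should optimize it directly, since the variance and the Conditional Value-at-Risk (CV@R) lead to different efficient frontiers. They smoothed the historical V@R and minimized the result by a local method. This worked well in their experiments, but the smoothed function can still have several local minima, and a local method cannot tell whether it has found the best one. The question behind their work is whether the V@R frontier can be computed in polynomial time, with a guarantee, for skewed and heavy-tailed returns.

For arbitrary data the exact problem is NP-hard (Benati & Rizzi 2007). Mixed integer methods solve it in exponential time in the worst case (Luedtke, Ahmed & Nemhauser 2010). Smoothing and difference-of-convex methods are local (Peña-Ordieres, Luedtke & Wächter 2020; Li, Jiang & Jiang 2026). Convex substitutes change the problem (Rockafellar & Uryasev 2000; Nemirovski & Shapiro 2006).

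Global guarantees have relied on special structure. V@R is convex for *symmetric* log-concave returns (Lagoa, Li & Sznaier 2005), and more generally for symmetric densities with $p^{-1/(n+1)}$ convex (Bobkov 2010). Daskalakis et al. (2014) gave an approximation scheme for a threshold probability with *independent* two-valued assets. For the related problem of fitting a halfspace there is a scheme for *Gaussian* data (Diakonikolas et al. 2021) and a constant-factor algorithm for log-concave data (Zheng 2026).

In this paper we obtain an approximation scheme for Bobkov's class without symmetry, and for a $\chi^2$-neighborhood of it in which the density need not have any convexity property. The algorithm sees only the observations. It tests the properties that its analysis needs, so its guarantee also holds for data that follow no model. We know of no earlier approximation scheme for long-only portfolios with dependent, asymmetric, heavy-tailed returns.

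Two obstacles have to be overcome. First, the returns may have no moments. But the event that a portfolio misses a target is unchanged when an observation, written in homogeneous coordinates, is multiplied by a positive number. We show that multipliers computed from the data produce cumulants with dimension-free bounds. Second, convex programming can match the higher cumulants of an optimal portfolio, but it may give too small a variance, and less variance can mean more V@R. We show that on the simplex the missing variance can always be supplied by a portfolio of boundedly many assets.

Several tools are borrowed.

- The rescaling is that of Tyler (1987) and Forster (2002).
- The Appell polynomial estimate in Lemma 10 is in Kothari & Steinhardt (2017), who build on Adamczak & Wolff (2015). Related bounds for cumulants and tilts appear in Bizeul, Klartag & Lehec (2026).
- Lemma 8 is the Gaussian shift proof of the dual Sudakov inequality (Ledoux & Talagrand 1991). Nets and random contractions were used for tensor problems by Brandão & Harrow (2015) and Ma, Shi & Steurer (2016).
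- Lemma 9 is in the spirit of rank reduction (Barvinok 1995).
- Testing a distributional assumption through moments follows Rubinfeld & Vasilyan (2023).

Section 2 states the problem and the main theorem. Section 3 describes the algorithm and derives the theorem from two propositions, which are proved in the Appendix. Section 4 treats the true efficient frontier, and Section 5 gives the hardness results.

## 2 Risk-return portfolio optimization

Let $\xi\in\mathbb R^n$ be the vector of returns. The feasible portfolios form the nonempty set

$$\mathbb X=\{x\ge 0:\ \mathbb 1^Tx=1,\ Bx\ge0\},$$

where $B$ has $r$ rows. On the simplex every linear inequality can be written in this form. In particular, the return constraint $e^Tx\ge\mu$ takes one row. Put

$$\mathrm{V@R}_\alpha(x)=e^Tx-Q_\alpha(x^T\xi),\qquad Q_\alpha(W)=\inf\{t:\mathbb P\{W\le t\}>\alpha\}.$$

Here $e$ is any given vector, for example the mean, the sample mean or zero. We have

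$$\mathrm{V@R}_\alpha(x)\le v\iff \mathbb P\{x^T\xi<e^Tx-v\}\le\alpha. \tag{1}$$

The historical version $\mathrm{V@R}^N_\alpha$ is defined in the same way from the empirical distribution $\mathbb P_N$ of observations $\xi^1,\dots,\xi^N$. The infima of the two functions over $\mathbb X$ are denoted by $v^*(\alpha)$ and $v_N^*(\alpha)$. Throughout, $d=n+1$.

### 2.1 Admissible return distributions

We say that the law of $\xi$ belongs to $\mathcal P(K)$ if there is a random variable $T>0$, possibly dependent on $\xi$, such that $Z=T\cdot(\xi,1)\in\mathbb R^d$ has a density $g$ with

$$\int g^2/g_0\le K^2$$

for some log-concave probability density $g_0$. Neither $T$ nor $g_0$ is known to the algorithm.

**Lemma 1.** *Let $p_0$ be a probability density on $\mathbb R^n$ with $p_0^{-1/(n+1)}$ convex. Every probability density $p$ with $\int p^2/p_0\le K^2$ belongs to $\mathcal P(K)$.*

**Proof.** Put $V=p_0^{-1/(n+1)}$ and $g_0(y,t)=e^{-tV(y/t)}/n!$ for $t>0$. The perspective of a convex function is convex, so $g_0$ is log-concave. In the variables $(\xi,t)=(y/t,t)$ it becomes $t^ne^{-tV(\xi)}/n!$, whose integral over $t$ is $p_0(\xi)$. Take $g(y,t)=g_0(y,t)\,(p/p_0)(y/t)$. Then $\xi$ has density $p$, and $\int g^2/g_0=\int p^2/p_0$. □

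Following Borell (1975), call a density $p$ a *convex law with tail parameter* $\nu$ if $p^{-1/(n+\nu)}$ is convex. For $\nu\ge1$ this implies that $p^{-1/(n+1)}$ is convex. We obtain the following examples.

1. $\mathcal P(1)$ contains all log-concave densities, and the multivariate Student and Pareto densities with $\nu\ge1$. It also contains their invertible affine images and their truncations to convex sets.
2. $\mathcal P(K)$ contains every density bounded by $K^2$ times one of these. This allows arbitrary bounded skewing, and conditioning on any event of probability at least $K^{-2}$.
3. $\mathcal P(K)$ contains $\xi=m+Y/T$, where $Y$ is log-concave and the inverse volatility $T$ is independent of $Y$, with a density $h$ such that $\int_0^\infty h(t)^2e^t\,dt\le K^2$.

### 2.2 Optimal portfolios based on historical data

We count arithmetic operations and random draws. Standard matrix computations and convex quadratic programs are treated as polynomial-time steps. Let $R=\max_{i,j}|e_j-\xi^i_j|$.

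**Theorem 2.** *Fix $\epsilon\in(0,1)$, $K\ge1$ and $r\ge0$. There are a constant $C$ and a randomized algorithm with the following properties. Its input consists of the observations, $e$, $\mathbb X$, a level $\alpha\in(\epsilon,1)$ and a tolerance $\tau>0$. Its running time is polynomial in $n$, $N$ and $\log(2+R/\tau)$. It either declines or returns $\hat x\in\mathbb X$.*

*(a) For every input, the probability that it returns a portfolio violating*

$$\mathrm{V@R}^N_\alpha(\hat x)\le v_N^*(\alpha-\epsilon)+\tau \tag{2}$$

*is at most $0.01$.*

*(b) If the observations are independent draws from a law in $\mathcal P(K)$ and $N\ge d^{\,C}$, then it declines with probability at most $0.01$.*

*The exceptional events in (a) and (b) can be chosen not to depend on $e$, $\mathbb X$, $\alpha$ or $\tau$.*

Thus $e$ and $\mathbb X$ may depend on the data, and one set of random draws serves every point of the frontier.

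## 3 Computation of V@R efficient portfolios

The algorithm uses constants $\Psi\ge1$, $\eta,\delta\in(0,1)$, $k\ge3$ and $n_0$, which depend only on $\epsilon$ and $K$. If $n<n_0$ we solve the problem exactly. An optimal pair $(x,q)$ of portfolio and quantile is found among the vertices of the arrangement formed by the hyperplanes $x^T\xi^i=q$ and the constraints, and there are polynomially many such vertices.

Suppose now that $n\ge n_0$. We fix a target $v$ and approximately minimize the shortfall frequency

$$\pi_v(x)=\mathbb P_N\{x^T\xi<e^Tx-v\}.$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a symmetric tensor $\kappa$ of order $j$, let $\|\kappa\|_{[a]}$ be its operator norm as a $d^a\times d^{j-a}$ matrix. Put $b_j=(j-1)!\,\Psi^j$.

*1. Rescaling the observations*

Let $u^i=(\xi^i,1)$ and $N_0=d^5$. Find an invertible matrix $M$ such that the vectors $\tilde z^i=\sqrt d\,Mu^i/|Mu^i|$ satisfy

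$$\tfrac12I\preceq\frac1{N_0}\sum_{i\le N_0}\tilde z^i(\tilde z^i)^T\preceq2I. \tag{3}$$

If every $d$ of the first $N_0$ vectors are linearly independent, such a matrix exists and is found in polynomial time with high probability (Diakonikolas, Tzamos & Kane 2023). Decline if $N<N_0$ or if none is found.

Let $S=N^{-1}\sum_{i\le N}\tilde z^i(\tilde z^i)^T$ and $z^i=S^{-1/2}\tilde z^i$. The empirical second moment matrix of the $z^i$ is $I$. Let $\kappa_j$ be their empirical cumulant tensors. Decline unless

$$\|\kappa_j\|_{[1]}\le b_j\quad\text{and}\quad\|\kappa_j\|_{[2]}\le b_j\qquad(3\le j\le k). \tag{4}$$

Define an injective linear map and a polyhedral cone by

$$\Theta x=(S^{-1/2}M)^{-T}\big(x,\ (v\mathbb 1-e)^Tx\big),\qquad \mathcal C=\{\Theta x:\ x\ge0,\ Bx\ge0\}.$$

For $x\in\mathbb X$, the number $\langle\Theta x,z^i\rangle$ is a positive multiple of $x^T\xi^i-e^Tx+v$. So rays of $\mathcal C$ correspond to feasible portfolios, and

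$$\pi_v(x)=\mathbb P_N\{\langle\Theta x,z\rangle<0\}.$$

*2. Matching the cumulants*

For $\theta\in\mathbb R^d$ let $A_1(\theta)$ be the number $\langle\kappa_1,\theta\rangle$. For $3\le j\le k$ let $A_j(\theta)$ be $b_j^{-1}\kappa_j(\theta,\cdot,\dots,\cdot)$, arranged as a $d\times d^{j-2}$ matrix. Put

$$A(\theta)=k^{-1/2}\operatorname{diag}\big(A_1(\theta),A_3(\theta),\dots,A_k(\theta)\big),\qquad\|\theta\|_A=\|A(\theta)\|.$$

Let $D$ be the number of rows of $A(\theta)$ plus its number of columns. By (4) and $|\kappa_1|\le1$, every orthonormal family $(a_l)$ satisfies

$$\|A(\theta)\|_F\le|\theta|,\qquad\sum_lA(a_l)A(a_l)^T\preceq I,\qquad\sum_lA(a_l)^TA(a_l)\preceq I. \tag{5}$$

The first two bounds use $\|\kappa_j\|_{[1]}$ and the third uses $\|\kappa_j\|_{[2]}$.

Put $\pi_0=\frac12(2D)^{-1/\delta^2}$. Draw $\lceil\pi_0^{-1}\log(100/\pi_0)\rceil$ independent *centers*

$$c=\delta G/\sqrt{2\log 2D},\qquad G\sim N(0,I_d).$$

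For each center find a point $\theta_c$ that minimizes $\|\theta-c\|_A$ over $\{\theta\in\mathcal C:|\theta|\le1\}$ to within $\delta$. The objective is convex and 1-Lipschitz, so $O(\delta^{-2})$ projected subgradient steps suffice.

*3. Postprocessing with a few assets*

Let $m=\lfloor3\delta^{-4}\rfloor+r+2$. For every center $c$ and every set $J$ of at most $m$ assets, consider the subspace spanned by $\theta_c$ and by the vectors $\Theta x$ with $x$ supported on $J$. Its dimension is at most $m+1$. Take a $\delta$-net of its unit sphere, of bounded size, project the points onto $\mathcal C$, and normalize the nonzero projections.

These vectors, together with one arbitrary unit vector of $\mathcal C$, form the list $\mathcal L$. It has polynomial size. Decline unless

$$\mathbb P_N\{|\langle y,z\rangle|\le2\eta\}\le\epsilon-\eta\quad\text{for all }y\in\mathcal L. \tag{6}$$

Otherwise let $x_v$ be the portfolio with the smallest $\pi_v$ among those represented in $\mathcal L$.

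The analysis rests on two propositions. The first holds for all data.

**Proposition 3.** *For all $\Psi\ge1$ and $\eta\in(0,1)$ there are $k$ and $\delta$ with the following property. Suppose that (4) holds. Then, with probability at least $0.99$ over the centers, for all $v,e,B$ and every unit vector $\theta\in\mathcal C$ there is $y\in\mathcal L$ such that*

$$\mathbb P_N\{\langle y,z\rangle\le-2\eta\}\le\mathbb P_N\{\langle\theta,z\rangle<0\}+\eta. \tag{7}$$

**Proposition 4.** *For every $K$ there are $\Psi$ and $C_1$ with the following property. Fix $k$ and $\eta$. Let $n$ be large enough, let $N\ge d^{k+6}$, and let the observations be independent draws from a law in $\mathcal P(K)$. Then, with probability at least $0.99$, step 1 does not decline and*

$$\mathbb P_N\{|\langle y,z\rangle|\le2\eta\}\le C_1\sqrt\eta\quad\text{for all unit vectors }y.$$

**Proof of Theorem 2.** Take $\Psi$ and $C_1$ from Proposition 4, and choose $\eta$ with $C_1\sqrt\eta+\eta\le\epsilon$. Take $k$ and $\delta$ from Proposition 3, and then $n_0$ from Proposition 4. This gives (b).

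For (a), work on the event of Proposition 3 and suppose that the algorithm does not decline. Adding (6) and (7) gives

$$\pi_v(x_v)\le\inf_{x\in\mathbb X}\pi_v(x)+\epsilon.$$

By (1), if $\pi_v(x_v)\le\alpha$ then $\mathrm{V@R}^N_\alpha(x_v)\le v$. Otherwise $\inf\pi_v>\alpha-\epsilon$, and hence $v_N^*(\alpha-\epsilon)\ge v$.

Every historical V@R lies in $[-R,R]$. Bisect this interval, using the same $M$ and the same centers throughout. The upper endpoint always bounds the V@R of a stored feasible portfolio from above. The lower endpoint always bounds $v_N^*(\alpha-\epsilon)$ from below. When the interval has length at most $\tau$, the stored portfolio satisfies (2). □

## 4 The efficient frontier out of sample

**Theorem 5.** *Under the assumptions of Theorem 2(b), with a suitable $C$, one can compute in polynomial time a portfolio $\hat x\in\mathbb X$ which, with probability at least $0.97$, satisfies*

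$$\mathrm{V@R}_\alpha(\hat x)\le v^*(\alpha-\epsilon)+\tau. \tag{8}$$

*Suppose in addition that the law is convex with tail parameter $\nu>1$, that $e=\mathbb E\xi$, that $\alpha<(1-1/\nu)^\nu$ and that $\epsilon\le\alpha/2$. Then*

$$\mathrm{V@R}_\alpha(\hat x)\le(1+C_{\alpha,\nu}\,\epsilon)\,v^*(\alpha)+\tau. \tag{9}$$

*Both statements hold simultaneously for all values of the minimal return $\mu$.*

**Proof.** We use the following form of the Vapnik–Chervonenkis (VC) inequality: over a class of sets of VC dimension $w$, the expected supremum of $|\mathbb P_N-\mathbb P|$ is $O(\sqrt{w/N})$ (Vershynin 2018). Hence, with probability at least $0.99$, the two measures differ by at most $\epsilon/3$ on all halfspaces. Run the algorithm at level $\alpha-\epsilon/3$ with accuracy $\epsilon/3$. By (1) and (2),

$$\mathrm{V@R}_\alpha(\hat x)\le\mathrm{V@R}^N_{\alpha-\epsilon/3}(\hat x)\le v_N^*(\alpha-2\epsilon/3)+\tau\le v^*(\alpha-\epsilon)+\tau.$$

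For (9), fix $x$ and let $F$ be the distribution function of $W=x^T\xi$. By Borell (1975), $F^{-1/\nu}$ is convex. Its inverse $\varphi(s)=Q_{s^{-\nu}}(W)$, $s>1$, is therefore convex and decreasing. Put

$$s_0=\frac{\nu}{\nu-1}<s_1=\alpha^{-1/\nu}<s_2=(\alpha-\epsilon)^{-1/\nu}.$$

For $U$ uniform on $(0,1)$, Jensen's inequality gives $\mathbb EW=\mathbb E\varphi(U^{-1/\nu})\ge\varphi(s_0)$. By convexity,

$$\varphi(s_1)-\varphi(s_2)\le\frac{s_2-s_1}{s_1-s_0}\big(\varphi(s_0)-\varphi(s_1)\big)\le\frac{s_2-s_1}{s_1-s_0}\,\mathrm{V@R}_\alpha(x).$$

The left side is $\mathrm{V@R}_{\alpha-\epsilon}(x)-\mathrm{V@R}_\alpha(x)$, and $s_2-s_1=O(\epsilon)$. Taking the infimum over $x$ turns (8) into (9). □

For example, (9) applies at every level $\alpha<1/4$ when $\nu\ge2$.

## 5 Limits of polynomial-time computation

The accuracy and the number of side constraints were fixed in Theorem 2. We now show that both restrictions are needed, already for light tails.

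**Theorem 6.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fix a rational $\alpha\in(0,1/2)$. Consider algorithms that read independent observations to polynomially many bits and achieve (8) with probability $2/3$ for all log-concave returns.*

*(a) There are $\epsilon,\tau>0$ for which no such algorithm runs in time polynomial in $n$ and $r$.*

*(b) No such algorithm runs in time polynomial in $n$, $1/\epsilon$ and $1/\tau$, even if $r=0$.*

**Proof.** We take $e=0$, so that the task is to maximize the quantile. The distributions below are log-concave and can be sampled to the required precision in polynomial time.

(a) Let $Y$ be standard exponential, $G$ an independent standard normal, and $q=Q_\alpha(Y)$. Then

$$\mathbb P\{Y+sG<q\}=1-(1-\alpha)e^{s^2/2}+\mathbb E(e^{sG-q}-1)_+.$$

The last term is $o(s^2)$. So we can fix a small $s>0$ with $Q_\alpha(Y+sG)>q$. By continuity there are $\epsilon,\tau,\gamma>0$ such that

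$$Q_{\alpha-\epsilon}(Y+s\sigma G)>q+2\tau\ \text{ if }1\le\sigma^2\le1+\gamma,\qquad Q_\alpha(Y+s\sigma G)<q+\tau\ \text{ if }\sigma^2\le2\gamma. \tag{10}$$

A Label Cover instance is a biregular bipartite graph on $U\cup V$ with a map $f_{uv}$ between label sets for each edge. A labeling satisfies the edge if $f_{uv}$ sends the label of $u$ to that of $v$. For a large constant label set, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\gamma$ can (Arora et al. 1998; Raz 1998).

Take one asset for each $u\in U$ and label $a$, and impose the sector budgets $\sum_ax_{ua}=1/|U|$. Put

$$w_{vb}(x)=\frac{|U|}{\deg v}\sum_{u\sim v}\ \sum_{a:f_{uv}(a)=b}x_{ua},\qquad\omega(x)=\frac1{|V|}\sum_{v,b}w_{vb}(x)^2.$$

This is the collision value of Dinur & Steurer (2014). A satisfying labeling gives $\omega(x)=1$. In general $\omega(x)\le|V|^{-1}\sum_v\max_bw_{vb}(x)$. The right side is the expected fraction of satisfied edges when $u$ gets label $a$ with probability $|U|x_{ua}$ and $v$ gets its best label. So $\omega\le\gamma$ everywhere in the negative case.

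With independent standard normal variables $G_{vb}$ and $G'_{ua}$, define returns by

$$x^T\xi=Y+s|V|^{-1/2}\sum_{v,b}w_{vb}(x)G_{vb}+s\sqrt\gamma\,x^TG'.$$

This has the law of $Y+s\sigma G$ with $\sigma^2=\omega(x)+\gamma|x|^2$. In the positive case, (8) and (10) force $\omega(\hat x)>\gamma$. This separates the two cases.

(b) Let $Y$ have a gamma density $f$ whose mode $q$ is its $\alpha$-quantile. Such a density exists, since the mass to the left of the mode runs from $0$ to $1/2$ as the shape runs from $1$ to $\infty$. We have $f'(q)=0$ and $f''(q)<0$. Given a graph on the $n$ assets, put

$$X_x=x^TG-\sum_{\text{edges }ij}\ \sum_{a,b=\pm1}ab\,(\mathbb 1^Tx+ax_i+bx_j)\,E_{ijab}.$$

Here $G$ is a standard normal vector and the $E_{ijab}$ are centered standard exponentials, all independent of each other and of $Y$. Since $\sum_{a,b}ab(1+ax_i+bx_j)^3=24x_ix_j$, on the simplex we have

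$$\mathbb EX_x^3=-48\,\omega(x),\qquad\omega(x)=\sum_{\text{edges }ij}x_ix_j,\qquad\mathbb EX_x^4=O(n^4).$$

Let $x^T\xi=Y+\rho X_x$ with $\rho=n^{-8}$. The distribution function of $Y$ differs from its cubic Taylor polynomial at $q$ by at most a constant times the fourth power of the increment. Hence, for $|t|\le\rho^2$,

$$\mathbb P\{x^T\xi<q+t\}=\alpha+f(q)t+8f''(q)\rho^3\omega(x)+O(\rho^4n^4).$$

At all levels within $\rho^4$ of $\alpha$, the quantile is therefore

$$q+\frac{8|f''(q)|}{f(q)}\rho^3\omega(x)+O(\rho^4n^4).$$

The same holds if the shape is replaced by a rational approximation that moves the level by $O(\rho^4)$. With $\epsilon=\tau=\rho^4$, (8) gives $\omega(\hat x)\ge\max\omega-O(n^{-4})$. By Motzkin & Straus (1965), $\max\omega=\frac12(1-1/c)$, where $c$ is the clique number. So $\hat x$ determines $c$ for large $n$. □

## 6 Summary

For long-only portfolios with boundedly many side constraints, the mean-V@R frontier can be approximated to any fixed accuracy in the confidence level in polynomial time. This holds for polynomially large independent samples from any law in $\mathcal P(K)$, and needs no symmetry, independence between assets or finite moments. On arbitrary data the algorithm, with high probability, either declines or gives the same guarantee for the historical frontier.

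The result concerns computational complexity. The degrees of the polynomials are large, and our argument does not make them explicit. We make no claim about practical speed, or about samples whose size is comparable to the number of assets.

## 7 Appendix: construction of the list and of the rescaling

### 7.1 The list

**Lemma 7.** *For all $\Psi\ge1$ and $\eta>0$ there is $k\ge3$ with the following property. Suppose that, for each $j\le k$, the $j$-th cumulants of two real random variables are at most $b_j$ in absolute value and differ by at most $1/k$. Then the Lévy distance between their laws is at most $\eta$.*

**Proof.** Since $\exp(\sum_jb_jt^j/j!)=(1-\Psi t)^{-1}$, the moments of order $j\le k$ are at most $j!\,\Psi^j$ in absolute value. Suppose that there were a counterexample for every $k$. Along a subsequence, both laws would converge weakly and in all moments. The two limits would have the same moments, bounded by $j!\,\Psi^j$, and so would coincide. This is a contradiction. □

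**Lemma 8.** *Under (5), with probability at least $0.99$, every $\theta$ with $|\theta|\le1$ satisfies $\|\theta-c\|_A\le3\delta$ for some center $c$.*

**Proof.** By (5) and the bound for Gaussian matrix series (Tropp 2012), $\mathbb P\{\|G\|_A>s\}\le De^{-s^2/2}$. Take $s=\sqrt{2\log2D}$. The symmetric set $H=\{\|\cdot\|_A\le s\}$ then has Gaussian measure at least $1/2$. Shifting a symmetric set by $h$ multiplies its Gaussian measure by at least $e^{-|h|^2/2}$. Thus, for $|\theta|\le1$,

$$\mathbb P\{\|c-\theta\|_A\le\delta\}=\mathbb P\{G\in(s/\delta)\theta+H\}\ge\tfrac12e^{-s^2/(2\delta^2)}=\pi_0.$$

Take a maximal subset of the unit ball whose points are more than $2\delta$ apart in $\|\cdot\|_A$. The corresponding events are disjoint, so it has at most $1/\pi_0$ points. By a union bound, with probability at least $0.99$ each of them is within $\delta$ of a center. Maximality gives the claim. □

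The next lemma is where the simplex is used. It finds a portfolio of few assets that adds variance without much changing the other cumulants.

**Lemma 9.** *Under (5), for every unit vector $\theta\in\mathcal C$ there is $\theta_1=\Theta x_1\in\mathcal C$ such that $x_1$ has at most $m$ nonzero entries, $|\theta_1|\ge1$ and*

$$\|\theta_1-\theta\|_A\le\delta|\theta_1|.$$

**Proof.** Write $\theta=\Theta x^*$ and consider the polytope

$$P=\{\Theta x:\ x\ge0,\ Bx\ge0,\ \mathbb 1^Tx=\mathbb 1^Tx^*,\ \langle\Theta x-\theta,\theta\rangle=0\}.$$

On $P$ we have $|y|^2=1+|y-\theta|^2$. Let $\theta_1=\Theta x_1$ maximize over $P$ the function

$$\Gamma(y)=\delta^4|y|^4-\operatorname{tr}\Big[\big(A(y-\theta)A(y-\theta)^T\big)^2\Big].$$

Put $H=A(\theta_1-\theta)$. Since $\Gamma(\theta_1)\ge\Gamma(\theta)>0$, we get $\|H\|\le\delta|\theta_1|$. It remains to bound the support $J$ of $x_1$.

Let $E$ be the space of vectors $\Theta x$ such that $x$ is supported on $J$, $Bx=0$, $\mathbb 1^Tx=0$ and $\langle\Theta x,\theta\rangle=0$. Then $\dim E\ge|J|-r-2$. For a unit vector $a\in E$, the point $\theta_1+ta$ lies in $P$ for small $t$ of either sign. So the coefficient of $t^2$ in $\Gamma(\theta_1+ta)$ is nonpositive.

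The first term of $\Gamma$ contributes at least $2\delta^4|\theta_1|^2$ to this coefficient. With $W=A(a)$, the coefficient of $t^2$ in the trace is

$$2\|H^TW\|_F^2+\|HW^T+WH^T\|_F^2\le2\|H^TW\|_F^2+4\|HW^T\|_F^2.$$

Summing over an orthonormal basis of $E$ and using (5), we obtain

$$2\delta^4|\theta_1|^2\dim E\le6\|H\|_F^2\le6|\theta_1-\theta|^2\le6|\theta_1|^2.$$

Hence $\dim E\le3\delta^{-4}$ and $|J|\le m$. □

**Proof of Proposition 3.** Take $k$ from Lemma 7, and choose $\delta$ so that $11\delta k^{3/2}b_k\le1/k$. Work on the event of Lemma 8, which does not involve $\mathcal C$.

Let $\theta\in\mathcal C$ be a unit vector, and let $c$ be a center with $\|\theta-c\|_A\le3\delta$. Then $\|\theta_c-c\|_A\le4\delta$, so $\|\theta_c-\theta\|_A\le7\delta$. Take $\theta_1$ from Lemma 9. Since $|\theta_c|\le1\le|\theta_1|$, there is $\lambda\in[0,1]$ for which

$$y_0=(1-\lambda)\theta_c+\lambda\theta_1\in\mathcal C$$

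is a unit vector. The triangle inequality gives $\lambda|\theta_1|\le2$. Therefore

$$\|y_0-\theta\|_A\le7\delta+\lambda\delta|\theta_1|\le9\delta.$$

The vector $y_0$ lies in one of the subspaces of step 3, so some net point is within $\delta$ of it. Projection onto $\mathcal C$ does not increase this distance, and normalization adds at most $\delta$. We obtain $y\in\mathcal L$ with $\|y-\theta\|_A\le11\delta$.

Now compare the cumulants of $\langle y,z\rangle$ and $\langle\theta,z\rangle$ under $\mathbb P_N$. Those of order $j\le k$ are at most $b_j$ in absolute value. The means differ by at most $11\delta\sqrt k$. Both second moments equal $1$, so the variances differ by at most $22\delta\sqrt k$. For $j\ge3$, the difference of the cumulants is a sum of $j$ terms $\kappa_j(y-\theta,a_1,\dots,a_{j-1})$ with $a_l\in\{y,\theta\}$. Each is at most $11\delta\sqrt k\,b_j$ in absolute value.

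All differences are thus at most $1/k$. By Lemma 7 the Lévy distance is at most $\eta$, which implies (7). □

### 7.2 The rescaling

A law $\lambda_0$ satisfies the Poincaré inequality with constant $\psi^2$ if $\operatorname{Var}_{\lambda_0}f\le\psi^2\int|\nabla f|^2d\lambda_0$ for all smooth $f$.

**Lemma 10.** *Let $\lambda_0$ be compactly supported and satisfy the Poincaré inequality with constant $\psi^2$. Let $\lambda=\varrho\lambda_0$ be a probability measure with $\|\varrho\|_{L^2(\lambda_0)}\le K$. Then, for $1\le a<j$,*

$$\|\kappa_j(\lambda)\|_{[a]}\le(j-1)!\,\big((2+K)\psi\big)^j.$$

**Proof.** Let $\Lambda_0$ and $\Lambda$ be the two cumulant generating functions. Define polynomials $P_a(W)$ in $z$, linear in the symmetric tensor $W$ of order $a$, by

$$e^{\langle\theta,z\rangle-\Lambda_0(\theta)}=\sum_{a\ge0}P_a(\theta^{\otimes a})(z).$$

For $a\ge1$ they have mean zero under $\lambda_0$. Also $\partial_iP_a(W)=P_{a-1}(W_i)$, where $W_i$ is $W$ with its first index set to $i$. The Poincaré inequality and induction give

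$$\|P_a(W)\|_{L^2(\lambda_0)}\le\psi^a\|W\|_F. \tag{11}$$

A polynomial that is homogeneous of degrees $a$ in $\theta$ and $b$ in $\theta'$ defines a bilinear form on symmetric tensors. Measure it by the operator norm of this form. This norm is submultiplicative, because a product of polynomials corresponds to a restriction of the tensor product of their forms. We have

$$e^{\Lambda_0(\theta+\theta')-\Lambda_0(\theta)-\Lambda_0(\theta')}=1+\sum_{a,b\ge1}\int P_a(\theta^{\otimes a})P_b(\theta'^{\otimes b})\,d\lambda_0.$$

By (11), the $(a,b)$ term has norm at most $\psi^{a+b}$. Take the logarithm of this formal power series. Its $(a,b)$ term has norm at most $\psi^{a+b}$ times the coefficient of $s^at^b$ in

$$-\log\Big(1-\frac{st}{(1-s)(1-t)}\Big)=-\log(1-s-t)+\log(1-s)+\log(1-t).$$

This coefficient is $(a+b-1)!/(a!\,b!)$. The term itself is $\kappa_{a+b}(\lambda_0)/(a!\,b!)$. Hence $\|\kappa_j(\lambda_0)\|_{[a]}\le(j-1)!\,\psi^j$.

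Next,

$$e^{\Lambda(\theta)-\Lambda_0(\theta)}=1+\sum_{a\ge1}\int\varrho\,P_a(\theta^{\otimes a})\,d\lambda_0.$$

By (11), the coefficient tensor of degree $a$ has Frobenius norm at most $K\psi^a$. This norm is also submultiplicative. The coefficient of $s^j$ in $-\log(1-Ks/(1-s))$ is at most $(1+K)^j/j$. Taking logarithms therefore gives

$$\|\kappa_j(\lambda)-\kappa_j(\lambda_0)\|_F\le(j-1)!\,(1+K)^j\psi^j.$$

Adding the two estimates completes the proof. □

**Proof of Proposition 4.** Let $Z=T(\xi,1)$, and write $\mathbb P_0$, $\mathbb E_0$ for probability and expectation under the log-concave density $g_0$. For every event $E$,

$$\mathbb P(E)\le K\sqrt{\mathbb P_0(E)}. \tag{12}$$

The vector $\tilde Z=\sqrt d\,MZ/|MZ|$ does not depend on $T$. A linear change of coordinates can be absorbed into $M$, and so can a scalar. We may therefore assume that $\mathbb E_0ZZ^T=I$ and $\|M\|_F^2=d$. The following facts hold with a universal constant $C_0$.

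- **(i)** $\operatorname{Var}_0f\le C_0\mathbb E_0|\nabla f|^2$ for locally Lipschitz $f$. Indeed, the Poincaré constant of a log-concave measure is at most a universal constant times the operator norm of its covariance. This is the Kannan–Lovász–Simonovits theorem, which we quote from the preprint of Bizeul, Klartag & Lehec (2026, Theorem 1.1); see also Balasubramanian & Kasiviswanathan (2026).
- **(ii)** $\mathbb P_0\{|f-\mathbb E_0f|>t\}\le C_0e^{-t/C_0}$ for 1-Lipschitz $f$. This follows from (i) by Gromov & Milman (1983). In particular, unit linear forms have uniformly bounded fourth moments.
- **(iii)** $\mathbb P_0\{|\langle a,Z\rangle|\le t\}\le C_0t$ for unit vectors $a$ (Carbery & Wright 2001).

Below, $c$ and $C$ are positive constants that depend only on $K$. All limits as $d\to\infty$ are uniform over $\mathcal P(K)$.

*From the subsample to the population.* The first $N_0$ vectors $u^i$ are almost surely in general position, so a matrix satisfying (3) is found with high probability. For unit $a$, the functions $\langle a,Mz\rangle^2/|Mz|^2$ take values in $[0,1]$. Their superlevel sets have the form $\{z^TQz>0\}$, a class of VC dimension at most $d^2$. Their empirical means over $N_0=d^5$ points are therefore within $O_{\mathbb P}(d^{-3/2})$ of their expectations, uniformly in $M$ and $a$. With probability tending to one,

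$$\tfrac14I\preceq\mathbb E\tilde Z\tilde Z^T\preceq3I. \tag{13}$$

Condition on such an $M$. The remaining observations are independent of it.

*The matrix $M$ is well conditioned.* Choose unit vectors $a,b$ with $M^Ta=\|M\|b$. We have $\mathbb E_0|MZ|^2=d$. By (iii), Markov's inequality and (12), the event that $|\langle b,Z\rangle|\ge c$ and $|MZ|\le C\sqrt d$ has probability at least $1/2$. On it, $|\langle a,\tilde Z\rangle|\ge(c/C)\|M\|$. So (13) gives $\|M\|\le L$, with $L$ depending only on $K$.

The function $|Mz|$ is now $L$-Lipschitz. By (i), its mean under $\mathbb P_0$ is $\sqrt d-o(1)$. By (ii) and (12), the event

$$\mathcal B=\big\{|MZ|\notin[\sqrt d/2,\,2\sqrt d]\big\}$$

has probability at most $Ce^{-c\sqrt d}$. For every unit $a$, (13) and the Cauchy–Schwarz inequality give

$$\tfrac14\le4\,\mathbb E\langle M^Ta,Z\rangle^2+d\,\mathbb P(\mathcal B)\le4K\big(\mathbb E_0\langle M^Ta,Z\rangle^4\big)^{1/2}+o(1)\le C|M^Ta|^2+o(1).$$

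Hence $|M^Ta|\ge c$. Outside $\mathcal B$ we have $|\langle a,\tilde Z\rangle|\ge\frac12|\langle M^Ta,Z\rangle|$. By (iii) and (12),

$$\mathbb P\{|\langle a,\tilde Z\rangle|\le t\}\le C\sqrt t+o(1). \tag{14}$$

*The cumulants.* Put

$$\Phi(z)=\frac{\sqrt d\,Mz}{\max(|Mz|,\sqrt d/2)}.$$

This is twice the projection of $Mz$ onto the ball of radius $\sqrt d/2$, so it is $2L$-Lipschitz. It has norm at most $\sqrt d$, and $\Phi(Z)=\tilde Z$ outside $\mathcal B$.

By (i), the law of $\Phi(Z)$ under $\mathbb P_0$ satisfies the Poincaré inequality with $\psi^2=4L^2C_0$. The law of $\Phi(Z)$ under $\mathbb P$ has a density with respect to it. This density is a conditional expectation of $g/g_0$, so its $L^2$ norm is at most $K$. Lemma 10 therefore applies to $\Phi(Z)$.

All the vectors $\tilde z^i$ have norm $\sqrt d$. By Chebyshev's inequality, for $j\le k$ their empirical moment tensor of order $j$ differs from that of $\Phi(Z)$, in Frobenius norm, by

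$$d^{j/2}\,O_{\mathbb P}\big(N^{-1/2}+N_0/N+\mathbb P(\mathcal B)\big). \tag{15}$$

A cumulant tensor of order $j$ is a fixed linear combination of tensor products of moment tensors of total order $j$. A moment tensor of order $l$ has norm at most $d^{l/2}$. So (15) also bounds the difference of the cumulant tensors. It tends to zero in probability, because $N\ge d^{k+6}$.

With probability tending to one, we thus have $\frac18I\preceq S\preceq4I$. Moreover, the norms $\|\cdot\|_{[a]}$ of the empirical cumulants of the $\tilde z^i$ are at most $(j-1)!\,((2+K)\psi)^j+1$. Multiplication of the vectors by $S^{-1/2}$ increases these norms by a factor of at most $8^{j/2}$. So (4) holds with

$$\Psi=3\big((2+K)\psi+1\big),$$

which depends only on $K$.

Finally, for unit $y$ we have $\langle y,z^i\rangle=\langle S^{-1/2}y,\tilde z^i\rangle$ and $|S^{-1/2}y|\ge1/2$. Apply (14) with $t=4\eta$, and the VC inequality for slabs to the observations with $i>N_0$. This gives

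$$\mathbb P_N\{|\langle y,z\rangle|\le2\eta\}\le2C\sqrt\eta+o_{\mathbb P}(1)$$

uniformly in $y$. Taking $C_1=2C+1$ and $n$ large completes the proof. □
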